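# PERIODIC OPTIMA OF INFINITE-HORIZON INTEGER PROGRAMS WITH INTEGRAL RELAXATIONS

Claude

*Autonomous unpublished manuscript*

We study integer programs whose variables and constraints repeat in every period of an infinite horizon, or more generally at every point of $\mathbb Z^d$. The objective is long-run average cost, and the variables are bounded. The constraints are the translates of finitely many linear inequalities, together with any translation-invariant family of covering inequalities with bounded right-hand sides. We prove that if such a program is feasible and its linear relaxation is integral, then it has a periodic optimal integer solution, in every dimension $d$. In fact, the relaxation has no integrality gap for any periodic cost vector if and only if every periodic fractional solution is a convex combination of periodic integer solutions.

More is true when $d=1$, there are finitely many constraints per period, and the constraint matrix is totally unimodular. Suppose there are $n$ variables per period, each constraint spans at most $\tau+1$ periods, and costs are stationary. Then there is an optimal integer solution in which each variable repeats after at most $n\tau(n\tau+1)$ periods, and it can be found in time polynomial in $\tau$ and the size of the data. The max-throughput min-cut formula for dynamic network flows extends to these matrices.

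*Key words:* Integer Programming, Infinite Horizon Programming, Total Unimodularity, Integral Polyhedra, Periodic Scheduling, Periodic Graphs.

## 1. Introduction

### The model and problem formulation

A finite set of activities is to be operated at bounded integer levels in each of infinitely many periods. Linear constraints link the levels in different periods and are invariant under translation of time. The aim is to minimize the average cost per period. We allow the periods to be indexed by $\mathbb Z^d$, so that the model also covers schedules repeating in both time and space, tilings, and lattice spin systems.

Orlin [13] solved the case in which $d=1$ and the constraints describe flows in a network with transit times. He showed that throughput is maximized by an integer flow that is the same in every period, and that the maximum equals the minimum capacity of a cut. Related results are known for convex-cost flows [15], dynamic matchings [14], periodic posets [12] and cyclic staffing [1]. Each uses the particular structure of its problem. For general constraints the situation is very different. Feasibility is PSPACE-complete when $d=1$ [11]. When $d=2$ it is undecidable, and there are feasible programs with no periodic solution, as Berger [2] showed with Wang tiles. Chen [4] gave two classes of periodic constraint problems that remain polynomially solvable.

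For finite problems, a common explanation of good behavior is that the linear relaxation is integral. It is natural to ask whether integrality alone accounts for periodic optima over an infinite horizon. There is an obstacle. Integrality is a property of finite pieces of the infinite program, whereas a periodic solution solves the program wrapped onto a torus. Wrapping preserves the form of a network, but in general it destroys integrality. It can do so on every large torus, even for a totally unimodular matrix (Example 1).

### Optimality of periodic solutions

Our main result, Theorem 6, is that integrality nevertheless suffices. It applies in every dimension to the translates of finitely many constraints, and it permits infinitely many further covering constraints provided that their right-hand sides are bounded. Some restriction of this kind is necessary (Example 3). The theorem covers totally unimodular matrices, the clique inequalities of perfect graphs, and ideal covering problems.

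The proof has two steps. The first does not use integrality. We take a vertex of the program wrapped onto a torus, pass to a suitable larger torus, and take a vertex of the face on which the old solution lies. We show that after at most $d$ such refinements no periodic perturbation of any period preserves the tight constraints. Progress is measured by the dimension of an algebraic variety. The second step shows that the face of the resulting solution contains no integer point other than, possibly, that solution itself.

The first step is the main new idea. Attaching a variety to a system of linear difference equations is standard in algebraic dynamics [16], and extreme points of invariant polytopes were used by Bowen, Kun and Sabok [3] to construct measurable matchings. The second step rests on a dilation argument from the theory of tilings, due to Tijdeman [18] and developed by Kari and Szabados [10].

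### Short periods and the max-throughput min-cut theorem

When $d=1$ and there are finitely many constraints per period, a periodic optimum exists for a simple reason: the program is a mean-cycle problem in a finite graph of states. That graph is exponentially large, however. In Section 3 we show that for totally unimodular matrices each variable may be given a polynomially bounded period, although the common period of all variables may have to be superpolynomial. This yields an algorithm that is polynomial when time lags are written in unary, and an extension of Orlin's max-throughput min-cut formula.

### Two applications

In Section 4 we show, in every dimension, that a locally finite periodic perfect graph has a periodic optimal coloring. We also show that a periodic Ising model with no external field has a periodic ground state if its signed graph has no odd-$K_5$ minor.

## 2. Dynamic systems with integral relaxations

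### The dynamic system and problem formulation

Let $V$ be a set of $n$ activities. We consider vectors $x=(x_a^p)$ indexed by $a\in V$ and $p\in\mathbb Z^d$. For $q\in\mathbb Z^d$ put $(\sigma^qx)_a^p=x_a^{p+q}$, and let $|q|$ be the maximum norm. A vector is *$N$-periodic* if $\sigma^qx=x$ for all $q\in N\mathbb Z^d$. It is *periodic* if this holds for some $N\ge1$, and *stationary* if it holds for $N=1$.

A *constraint* is an inequality $r\cdot x\ge\beta$, where $r$ is an integer vector of finite support and $\beta$ is an integer. Its *copies* are the constraints $(\sigma^qr)\cdot x\ge\beta$. An equation counts as two constraints. A *dynamic system* consists of all copies of the following:

(2.1) bounds $l_a\le x_a^0\le u_a$ for $a\in V$, with $l_a$ and $u_a$ finite integers;

(2.2) finitely many arbitrary constraints;

(2.3) any family of *covering constraints* $r\cdot x\ge\beta$, in which $r\ge0$, only activities with $l_a=0$ occur, and $1\le\beta\le B$ for a common bound $B$.

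The system has *finite type* if the family (2.3) is empty.

Let $P$ be the set of real solutions. It is convex, and it is compact under coordinatewise convergence. Let $P_N$ be the set of $N$-periodic solutions. This is a compact convex set of finite dimension, and we call its extreme points *vertices*. For a system of finite type, $P_1$ is the *static polytope*, obtained by erasing the superscripts $p$.

A dynamic system is *integral* if every finite set of its constraints lies in a finite subsystem that includes the bounds on its own variables and defines a polytope with integer vertices. For example, a system is integral if every finite submatrix of its constraint matrix is totally unimodular [17].

Let $c$ be a periodic real cost vector. The *average cost* of $x\in P$ is

$$\bar c(x)=\liminf_{T\to\infty}\,(2T+1)^{-d}\sum_{|p|\le T}\sum_{a\in V}c_a^px_a^p. \tag{2.4}$$

Let $\lambda(c)$ be the infimum of $\bar c$ over $P$. The first lemma is the usual averaging argument.

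**Lemma 1.** *If $P\neq\emptyset$ and $c$ is $N$-periodic, then $\lambda(c)$ is attained at a vertex of $P_N$.*

**Proof.** For $x\in P$, let $x(T)\in P$ be the mean of the vectors $\sigma^qx$ with $q\in N\mathbb Z^d$ and $|q|\le T$. Choose a sequence of values of $T$ along which the limit inferior in (2.4) is attained and $x(T)$ converges, say to $y\in P$.

Since $x$ is bounded, translating $x(T)$ by a fixed element of $N\mathbb Z^d$ changes each coordinate by $O(1/T)$. Hence $y\in P_N$. The mean cost of $x(T)$ over the cube $\{0,\dots,N-1\}^d$ differs by $O(1/T)$ from the $T$th term in (2.4). Hence $\bar c(y)=\bar c(x)$. Finally, $\bar c$ is linear on $P_N$. □

The same argument applies to a system of finite type on the horizon $p=1,2,\dots$ in which the constraints (2.2) are waived during a finite start-up, as in [13]. That version therefore has the same value $\lambda(c)$, and the periodic solutions found below are optimal for it too.

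### Preliminaries: Faces, kernels, and characteristic sets

For $x\in P$, define the *face* and the *kernel* of $x$ by

$$F(x)=\{y\in P:\ \text{every constraint tight at } x \text{ is tight at } y\},$$

$$K(x)=\{z\in\mathbb C^{V\times\mathbb Z^d}:\ r\cdot z=0 \text{ for every constraint } r\cdot x\ge \beta \text{ tight at } x\}.$$

If $y\in F(x)$, then $y-x\in K(x)$ and $K(y)\subseteq K(x)$. If $x$ is $N$-periodic, then $F(x)$ and $K(x)$ are invariant under translation by $N\mathbb Z^d$.

**Lemma 2.** *If $x$ is a vertex of $P_N$, then $K(x)$ contains no nonzero $N$-periodic vector.*

**Proof.** Otherwise, taking a real or imaginary part, it contains a real one, say $z$. We show that $x+\varepsilon z\in P$ for all small $|\varepsilon|$, which is a contradiction. Tight constraints remain tight. The constraints from (2.1) and (2.2) fall into finitely many classes modulo $N\mathbb Z^d$, so those that are slack remain satisfied.

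Consider the covering constraints. On the variables with lower bound zero, $z$ vanishes wherever $x$ does. By periodicity there is a constant $C$ such that $|z_a^p|\le Cx_a^p$ on these variables. Hence $|r\cdot z|\le C\,r\cdot x$ for every covering constraint.

Each number $r\cdot x$ is a nonnegative integer combination of finitely many positive values of $x$. Only finitely many such combinations are at most $B+1$. So there is $\delta>0$ such that $r\cdot x\ge\beta+\delta$ for every slack covering constraint. If $|\varepsilon|C\le\delta/(B+\delta)$, then

$$r\cdot(x+\varepsilon z)\ge(1-|\varepsilon|C)(\beta+\delta)\ge\beta. \qquad\square$$

We next describe $K(x)$ algebraically for $x\in P_N$. Put $m=nN^d$. Split each vector $z$ into $m$ arrays on $\mathbb Z^d$ by setting $z_j(v)=z_a^{s+Nv}$, where $j=(a,s)$ and $s\in\{0,\dots,N-1\}^d$. The ring

$$R=\mathbb Z[t_1^{\pm1},\dots,t_d^{\pm1}]$$

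acts on arrays by $(t^wz_j)(v)=z_j(v+w)$.

A tight constraint, together with its translates by $N\mathbb Z^d$, imposes on $K(x)$ an equation $\sum_jf_jz_j=0$ with $(f_1,\dots,f_m)\in R^m$. By Hilbert's basis theorem, finitely many of these rows generate all the others. Let them form the matrix $A(t)$. Then

$$K(x)=\{z:\ A(t)z=0\}. \tag{2.5}$$

The *characteristic set* of $x$ at period $N$ is

$$Z_N(x)=\{\zeta\in(\mathbb C^*)^d:\ \operatorname{rank}A(\zeta)<m\}.$$

It is the common zero set of the $m\times m$ minors of $A(t)$, so it is Zariski closed. Equivalently, $\zeta\in Z_N(x)$ if and only if some nonzero $z\in K(x)$ satisfies $\sigma^{Nv}z=\zeta^vz$ for all $v\in\mathbb Z^d$. In particular, $K(x)$ contains a nonzero $N$-periodic vector if and only if $Z_N(x)$ contains the point $\mathbf 1=(1,\dots,1)$.

A point $\zeta$ is a *torsion point* if all its coordinates are roots of unity. Put $\rho_k(\zeta)=(\zeta_1^k,\dots,\zeta_d^k)$.

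**Lemma 3.** *Let $x\in P_N$ and $k\ge1$. Then $Z_{kN}(x)=\rho_k(Z_N(x))$. Consequently, $K(x)$ contains a nonzero periodic vector if and only if $Z_N(x)$ contains a torsion point.*

**Proof.** A vector witnessing $\zeta\in Z_N(x)$ also witnesses $\rho_k(\zeta)\in Z_{kN}(x)$. Conversely, let $\eta\in Z_{kN}(x)$. The vectors $z\in K(x)$ with $\sigma^{kNv}z=\eta^vz$ for all $v$ form a nonzero space of finite dimension. The commuting translations by $N\mathbb Z^d$ preserve this space, so they have a common eigenvector in it. Its eigenvalues give a point $\zeta\in Z_N(x)$ with $\rho_k(\zeta)=\eta$. For the last assertion, take $\eta=\mathbf 1$ and let $k$ vary. □

### Rigid solutions

A periodic solution $x$ is *rigid* if $K(x)$ contains no nonzero periodic vector of any period. A rigid solution is rational, since among the vectors of its own period it is the unique solution of a system of integer linear equations. A vertex of $P_N$ need not be rigid.

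**Example 1.** Let $d=1$, and consider

$$0\le x^p\le1,\qquad x^p+x^{p+1}+x^{p+2}\le1.$$

This is an interval matrix, so it is totally unimodular. For any $N\ge8$ one can mark an odd number of positions on a cycle of length $N$ so that successive gaps are 1 or 2 and no two adjacent gaps are both 1. Put $x^p=\frac12$ at the marked positions and $x^p=0$ elsewhere.

The tight constraints say that successive marked variables sum to 1. Since their number is odd, $x$ is a fractional vertex of $P_N$. It is not rigid: its face contains two integer solutions of period $2N$.

Enlarging the period creates new vertices, which may have new perturbations of still larger period. The next theorem shows that this process can be made to stop. No integrality is assumed.

**Theorem 4.** *Let $x$ be a vertex of $P_N$. Then $F(x)$ contains a rigid periodic solution $x^*$, and the mean of the translates of $x^*$ by $N\mathbb Z^d$ is $x$. For a system of finite type, a period of $x^*$ can be specified in terms of $N$ and the left-hand sides of the constraints alone.*

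**Proof.** For $y\in P_M$, let $T_M(y)$ be the set of torsion points of $Z_M(y)$. Let $D(y,M)$ be the dimension of the Zariski closure of $T_M(y)$, with the value $-1$ if $T_M(y)$ is empty. By Lemma 3, $y$ is rigid exactly when $D(y,M)=-1$. By Lemma 2, $\mathbf 1\notin Z_N(x)$, and hence $D(x,N)\le d-1$.

Suppose $D(x,N)\ge0$. Let $C_1,\dots,C_h$ be the irreducible components of the closure of $T_N(x)$. Each $C_i$ contains a torsion point $\zeta^{(i)}$, since otherwise the remaining components would cover $T_N(x)$. Choose $k$ such that $\rho_k(\zeta^{(i)})=\mathbf 1$ for every $i$. The map $\rho_k$ is a finite morphism. Therefore each $\rho_k(C_i)$ is closed and irreducible, has the same dimension as $C_i$, and contains $\mathbf 1$.

Let $x'$ be an extreme point of $F(x)\cap P_{kN}$. This set is a nonempty closed face of $P_{kN}$, so $x'$ is a vertex of $P_{kN}$. We have $K(x')\subseteq K(x)$, and the preimages of a torsion point under $\rho_k$ are torsion points. Lemma 3 therefore gives $T_{kN}(x')\subseteq\rho_k(T_N(x))$. It follows that

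$$T_{kN}(x')\subseteq\bigcup_{i=1}^h\bigl(Z_{kN}(x')\cap\rho_k(C_i)\bigr). \tag{2.6}$$

By Lemma 2, the closed set $Z_{kN}(x')$ does not contain $\mathbf 1$. Thus the $i$th set on the right of (2.6) is a proper closed subset of the irreducible variety $\rho_k(C_i)$, and so it has smaller dimension. Hence

$$D(x',kN)<D(x,N).$$

Since $F(x')\subseteq F(x)$, at most $d$ such steps produce a rigid solution $x^*\in F(x)$.

The mean of the finitely many translates of $x^*$ by $N\mathbb Z^d$ is an $N$-periodic point of $F(x)$. By Lemma 2 it equals $x$.

Finally, the choice of $k$ depends only on the left-hand sides of the tight constraints, and any multiple of $k$ serves equally well. For a system of finite type and a given period, there are only finitely many possible sets of tight constraints. At each of the $d$ steps we may therefore use one value of $k$ for all of them. □

A rigid solution need not be an extreme point of $P$.

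**Example 2.** Consider $-1\le x^p\le1$ and $5x^{p+1}-6x^p+5x^{p-1}=0$. The characteristic roots $(3\pm4i)/5$ have modulus one but are not roots of unity. The zero solution is rigid, although its face contains many sinusoids.

The following lemma shows that such additional points of a face cannot be integer. For a single convolution equation it appears in Greenfeld and Tao [7], and the method is that of [10, 18]. We include the proof.

**Lemma 5.** *Let $x$ be a periodic solution. If $K(x)$ contains a nonzero bounded integer vector, then it contains a nonzero periodic vector. In particular, if $x$ is rigid and $y$ is an integer vector with $l\le y\le u$ and $y-x\in K(x)$, then $y=x$.*

**Proof.** Let $x$ have period $N$, and let $z$ be a nonzero bounded integer vector in $K(x)$. Let $w$ be one of its nonzero arrays $z_j$, with $|w|\le U$. Let $\mathcal F$ be the finite set of nonzero $m\times m$ minors of $A(t)$. If $\mathcal F$ is empty, then $\mathbf 1\in Z_N(x)$ and we are done. Otherwise, (2.5) and Cramer's rule give $fw=0$ for all $f\in\mathcal F$.

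For $f=\sum_vf_vt^v$ write $f^{(k)}=\sum_vf_vt^{kv}$, and put

$$L=U\max_{f\in\mathcal F}\sum_v|f_v|.$$

If $\ell>L$ is prime, then $f^{(\ell)}\equiv f^\ell\pmod\ell$. Every entry of $f^{(\ell)}w$ is therefore divisible by $\ell$. These entries have absolute value at most $L$, so $f^{(\ell)}w=0$. Dilation does not change the coefficients, and the argument can be repeated. Thus $f^{(k)}w=0$ whenever all prime factors of $k$ exceed $L$. With $s=L!$, we obtain

$$f^{(1+sj)}w=0\qquad\text{for } f\in\mathcal F,\ j=0,1,2,\dots.$$

Since $w\ne0$, these polynomials generate a proper ideal of $\mathbb C[t_1^{\pm1},\dots,t_d^{\pm1}]$. By the Nullstellensatz they have a common zero $\zeta\in(\mathbb C^*)^d$. That is,

$$\sum_vf_v\,\zeta^v\,(\zeta^{sv})^j=0\qquad\text{for } f\in\mathcal F,\ j\ge0.$$

Let $H=\{v\in\mathbb Z^d:\zeta^{sv}=1\}$. The numbers $\zeta^{sv}$ are constant on each coset of $H$ and distinct on distinct cosets. By the Vandermonde determinant,

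$$\sum_{v\in v_0+H}f_v\,\zeta^v=0\qquad\text{for every coset } v_0+H \text{ and every } f\in\mathcal F. \tag{2.7}$$

The homomorphism $v\mapsto\zeta^v$ maps $H$ into the group of roots of unity. That group is divisible, so the restriction to $H$ extends to a homomorphism $v\mapsto\chi^v$ on $\mathbb Z^d$ with $\chi$ a torsion point. The ratio $\chi^v/\zeta^v$ is constant on each coset of $H$. Hence (2.7) also holds with $\chi$ in place of $\zeta$. Summing over cosets gives $f(\chi)=0$ for all $f\in\mathcal F$. Thus $\chi\in Z_N(x)$, and Lemma 3 supplies a nonzero periodic vector.

For the last assertion, $x$ is rational and periodic, so some positive multiple of $y-x$ is a bounded integer vector. □

### Integrality and the optimality of periodic solutions

**Theorem 6.** *For a dynamic system in any dimension with $P\ne\emptyset$, the following are equivalent.*

(1) (*No integrality gap*) *For every periodic $c$, the infimum of $\bar c$ over integer solutions is $\lambda(c)$.*

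(2) (*Sufficiency of periodic solutions*) *For every periodic $c$, some periodic integer solution has average cost $\lambda(c)$.*

(3) (*Decomposition*) *Every periodic solution is a convex combination of finitely many periodic integer solutions.*

(4) *Every rigid solution is integer.*

*All four statements hold if the system is integral. If they hold and the system has finite type, the period in* (2) *may be taken to depend only on the period of $c$ and the left-hand sides of the constraints.*

**Proof.** We first show that an integral system satisfies (4). Let $x$ be rigid. Any finite set of constraints lies in a finite subsystem whose polytope has integer vertices. The constraints of that subsystem which are tight at $x$ define a nonempty face of the polytope. Choose an integer vertex of this face, and set all other variables to their lower bounds. Apply this to an increasing sequence of finite sets that exhausts the constraints, and pass to a coordinatewise limit. The result is an integer point $y\in F(x)$. By Lemma 5, $x=y$.

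(1) ⇒ (4). Let $x$ be rigid with period $N$. Let $r_i\cdot x\ge\beta_i$, for $i=1,\dots,h$, be the tight constraints that give the rows of $A(t)$ in (2.5). Define an $N$-periodic cost vector by

$$c=\sum_{i=1}^h\ \sum_{q\in N\mathbb Z^d}\sigma^qr_i .$$

For $y\in P$, the cost $\bar c(y)$ equals $N^{-d}\sum_i\beta_i$ plus the lower limit of the total slack per period in the constraints $(\sigma^qr_i)\cdot y\ge\beta_i$. Thus $\lambda(c)=\bar c(x)=N^{-d}\sum_i\beta_i$.

By (1), there are integer solutions whose slack per period is arbitrarily small. In an integer solution every nonzero slack is at least 1. Hence, for each $T$, some integer solution has zero slack throughout some translate of the box $\{q\in N\mathbb Z^d:|q|\le T\}$. Translate these solutions by elements of $N\mathbb Z^d$ so that the boxes are centered at the origin, and pass to a limit. We obtain an integer solution $y$ at which all of these constraints are tight. By (2.5), $y-x\in K(x)$. By Lemma 5, $x=y$.

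(4) ⇒ (3). Every point of $P_N$ is a convex combination of finitely many vertices. By Theorem 4, each vertex is the mean of finitely many translates of a rigid solution. By (4), these translates are integer.

(3) ⇒ (2). By Lemma 1, a periodic solution attains $\lambda(c)$. Decompose it as in (3). The function $\bar c$ is linear on periodic vectors, so every solution having positive weight in the decomposition also attains $\lambda(c)$.

(2) ⇒ (1) is immediate.

For the final assertion, let $c$ be $N$-periodic and apply Theorem 4 to an optimal vertex $x$ of $P_N$. The solution $x^*$ is integer by (4), and it has the same average cost as $x$. □

We note a consequence for tilings. Suppose a dynamic system has integer solutions but no periodic ones, as does the zero-one formulation of an aperiodic set of Wang tiles. Then it has an integrality gap for some periodic cost vector. A gap remains after adding all copies of any finite number of valid inequalities.

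The theorem fails for arbitrary infinite families of constraints, even totally unimodular ones.

**Example 3.** Let $0<\alpha<1$ be irrational. For all $p\in\mathbb Z$ and all $k\ge1$, require

$$\lfloor k\alpha\rfloor\le x^{p+1}+\dots+x^{p+k}\le\lceil k\alpha\rceil .$$

The matrix is an interval matrix, and $x^p=\lfloor(p+1)\alpha\rfloor-\lfloor p\alpha\rfloor$ is an integer solution. Every solution has mean $\alpha$, so no integer solution is periodic.

### On the computational complexity of the problem

Consider an integral system of finite type with stationary rational costs. Its optimal value is that of a linear program over the static polytope, and so can be computed in polynomial time. By Theorem 6, an optimal solution can be found by solving the finite integer program for each period $N=1,2,\dots$ until this value is reached. We have no polynomial bound for this search, and we do not address the problem of testing integrality. The next section gives a polynomial bound in an important case.

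## 3. Totally unimodular systems over an infinite horizon

### Short periods

In this section $d=1$, the system has finite type, and every finite submatrix of its constraint matrix is totally unimodular. We write $\sigma=\sigma^1$. After translation, each constraint in (2.2) involves only the periods $0,\dots,\tau$, where $\tau\ge1$. Put

$$\kappa=n\tau,\qquad Q=\kappa(\kappa+1).$$

We use two classical facts (see [17]). First, a nonzero vector of minimal support in the row space of a totally unimodular matrix is a multiple of a $\{0,\pm1\}$-vector. Second, a totally unimodular matrix with at most $\kappa$ rows has at most $\kappa(\kappa+1)$ distinct nonzero columns. The second fact is due to Heller [9].

**Lemma 7.** *Let $x$ be a vertex of the static polytope.*

(1) *There is an integer polynomial $f$ of degree at most $\kappa$, with $f(0)\ne0$, such that $f(\sigma)z=0$ for all $z\in K(x)$. It can be computed in time polynomial in $\tau$ and the size of the data.*

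(2) *For every constraint $r\cdot x\ge\beta$, including the bounds, there is $q$ with $1\le q\le Q$ such that $r\cdot\sigma^{p+q}z=r\cdot\sigma^pz$ for all $p\in\mathbb Z$ and all $z\in K(x)$.*

**Proof.** Take $N=1$ in (2.5), with one row of $A(t)$ for each tight constraint in (2.1) and (2.2). The entries are polynomials of degree at most $\tau$. By Lemma 2, $A(1)$ has rank $n$. Choose $n$ rows that are independent at $t=1$. They form a matrix $A'(t)$ whose determinant is nonzero and has degree at most $\kappa$. Divide the determinant by the largest possible power of $t$, and call the result $f$. Cramer's rule gives (1).

The Smith normal form over $\mathbb Q[t,t^{-1}]$ reduces the equations $A'(t)z=0$ to scalar recurrences whose orders sum to $\deg f$. Hence $\dim K(x)\le\kappa$.

For (2) it suffices to consider the space $K$ of real vectors in $K(x)$. Introduce a coordinate $s_r=r\cdot z$ for each constraint that is slack at $x$. Then $K$ is identified with the kernel of a matrix $M$ whose rows express $r\cdot z=0$ for the tight constraints and $r\cdot z-s_r=0$ for the slack ones. The matrix $M$ arises from the constraint matrix by adjoining negated unit columns, so it is totally unimodular. Each coordinate $e$ of $(z,s)$ defines a linear functional $\varphi_e$ on $K$, and these functionals span the dual space.

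Let $I$ be any set of coordinates whose functionals form a basis of the dual space. For $e\notin I$ write

$$\varphi_e=\sum_{i\in I}\alpha_{ie}\varphi_i .$$

The finitely supported vector $w$ with entry $1$ at $e$ and entries $-\alpha_{ie}$ on $I$ is orthogonal to the kernel of $M$. It is therefore a finite linear combination of rows of $M$; otherwise some linear functional on the finitely supported vectors would vanish on all rows but not on $w$. Since the $\varphi_i$ are independent, $w$ has minimal support among nonzero combinations of rows. The first classical fact, applied to the finitely many rows used, shows that every $\alpha_{ie}$ is an integer.

This holds for every such basis $I$. The transition matrices between these bases are thus integer matrices with integer inverses, and they have determinant $\pm1$. Now fix $I$, and form the matrix whose columns express all the $\varphi_e$ in this basis. It contains an identity matrix, and all its maximal minors are $0$ or $\pm1$. Hence it is totally unimodular. By Heller's bound, there are at most $Q$ distinct nonzero functionals $\varphi_e$.

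For a slack constraint, each functional $z\mapsto r\cdot\sigma^pz$ is one of the $\varphi_e$. For a tight constraint it is zero. Since $x$ is stationary, $\sigma$ is an automorphism of $K$. These functionals therefore form a single orbit, which has at most $Q$ elements. This proves (2). □

**Theorem 8.** *Consider a totally unimodular system of finite type with $d=1$. Every vertex $x$ of the static polytope is the time average of an integer solution $y$ in which each sequence $(y_a^p)_{p\in\mathbb Z}$ has a period of at most $n\tau(n\tau+1)$. Such a solution can be found in time polynomial in $\tau$ and the size of the data. In particular, for stationary rational costs one can find an optimal integer solution of this form, or establish infeasibility, in such time.*

**Proof.** Take $f$ from Lemma 7. Consider the following finite linear system in the variables $y_a^p$, for $a\in V$ and $0\le p\le Q+\tau$:

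(3.1) each sequence $(y_a^p-x_a^p)_p$ satisfies the recurrence with polynomial $f$ throughout this range;

(3.2) $r\cdot\sigma^py\ge\beta$ for each constraint in (2.1) and (2.2) and each $p=0,\dots,Q-1$, with equality if the constraint is tight at $x$.

By Lemma 7(1), each point of $F(x)$ restricts to a solution of this system.

Conversely, a solution extends uniquely to all $p\in\mathbb Z$ by the recurrence. For a tight constraint, the sequence $r\cdot\sigma^p(y-x)$ satisfies the same recurrence and vanishes at $Q\ge\deg f$ consecutive values of $p$. It therefore vanishes identically, and so $y-x\in K(x)$. By Lemma 7(2), every sequence $r\cdot\sigma^py$ now has a period of at most $Q$. Thus (3.2) implies all copies of all constraints, and $y\in F(x)$.

We have shown that (3.1)–(3.2) describes a polytope affinely isomorphic to $F(x)$. Find a vertex $y$ of this polytope by linear programming. Lemma 7(2), applied to the bounds, shows that each activity has a period of at most $Q$ in $y$.

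It remains to see that $y$ is integer. Let $N$ be the least common multiple of $1,\dots,Q$. Every vector of $K(x)$ is $N$-periodic. Hence $F(x)$ is a face of $P_N$, and $y$ is a vertex of $P_N$. Since $K(y)\subseteq K(x)$, Lemma 2 gives $K(y)=0$. So $y$ is rigid, and it is integer by Theorem 6.

The time average of $y$ is a stationary point of $F(x)$, and it equals $x$ by Lemma 2. The least period of each activity is found by comparing its sequence with its first $Q$ shifts over $\deg f$ consecutive periods.

For the last assertion, use Lemma 1. The system is infeasible if the static polytope is empty. Otherwise, take for $x$ an optimal vertex of that polytope. □

The periods must be stated separately for each activity.

**Example 4.** Let $m_1,\dots,m_n$ be the first $n$ primes, and require

$$0\le x_a^p\le1,\qquad x_a^{p+1}+\dots+x_a^{p+m_a}=1\qquad\text{for } a=1,\dots,n.$$

The matrix is totally unimodular. In every integer solution, activity $a$ has least period $m_a$. The common period is $m_1\cdots m_n$, which is not bounded by any polynomial in $n\tau$.

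### Max-throughput min-cut

Suppose now that the system has the form

$$Mx=0,\qquad l\le x\le u, \tag{3.3}$$

where $M$ is totally unimodular and consists of the copies of finitely many rows. A finitely supported integer vector $g$ is a *throughput vector* if $g\cdot\sigma x=g\cdot x$ whenever $Mx=0$. For a network, Orlin's flow in transit is a throughput in this sense.

A *cut* for $g$ is a vector $h=g-\pi M$, where $\pi$ is an integer vector of finite support. Its *upper capacity* is

$$\sum_{a,p}\max(h_a^pl_a,\ h_a^pu_a).$$

**Corollary 9.** *Suppose (3.3) is feasible and $g$ is a throughput vector. Then the maximum of $g\cdot x$ over all real solutions equals the minimum upper capacity of a cut. It is attained by an integer solution in which each activity has a period of at most $n\tau(n\tau+1)$, and this solution can be found in time polynomial in $\tau$ and the size of the data.*

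**Proof.** On solutions of (3.3), $g\cdot x$ is the average cost for the stationary vector $c=\sum_p\sigma^pg$. Theorem 8, applied to $-c$, gives the required integer solution.

For every cut $h$ we have $g\cdot x=h\cdot x$, which is at most the upper capacity of $h$. For the converse, let $\gamma_T$ be the maximum of $g\cdot x$ subject to the bounds and only those rows of $M$ that start in periods $-T,\dots,T$. By linear programming duality and total unimodularity, $\gamma_T$ is an integer and is the upper capacity of a cut. The sequence $\gamma_T$ is nonincreasing, and by compactness it converges to the maximum throughput. It therefore equals that maximum for all large $T$. □

For a network the static polytope itself has integer vertices. This is why Orlin [13] obtains a stationary flow, and a running time that is polynomial even for transit times written in binary. Example 4 shows that stationarity does not extend to general totally unimodular matrices.

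We do not know whether polynomial bounds like those of Theorem 8 hold for totally unimodular systems in each fixed dimension $d\ge2$.

## 4. Coloring periodic graphs and finding periodic ground states

A *periodic graph* has node set $W\times\mathbb Z^d$, with $W$ finite, and its edges are all the translates of finitely many edges. In particular, it is locally finite.

### Perfect graphs

Call a periodic graph *perfect* if all its finite induced subgraphs are perfect. Let $\omega$ be the size of its largest clique. Compactness gives a coloring with $\omega$ colors, but does not give a periodic one.

**Theorem 10.** *In every dimension, a periodic perfect graph has a periodic coloring with $\omega$ colors. For any periodic node weights, the maximum weight per period of a stable set is attained by a periodic stable set.*

**Proof.** Consider the system consisting of $0\le x\le1$ and $x(C)\le1$ for every clique $C$. It has finite type. Its restriction to a finite induced subgraph defines the stable set polytope of that subgraph [5], so the system is integral. The second assertion now follows from Theorem 6(2).

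The constant vector $1/\omega$ is a solution. By Theorem 6(3), it is a convex combination of periodic stable sets. The constraint of every clique of size $\omega$ is tight at this vector. Hence any stable set having positive weight in the combination meets every such clique.

Use one of these sets as a color class and delete it. What remains is a perfect graph that is periodic with respect to a sublattice and has clique number $\omega-1$. Induction on $\omega$ completes the proof. □

### Spin systems

Give the edges of a periodic graph nonzero real couplings $J_{ij}$ that are invariant under translation. A *configuration* assigns a spin $s_i=\pm1$ to each node. Its energy per period is the average, in the sense of (2.4), of the edge terms $-J_{ij}s_is_j$.

An edge is *unsatisfied* if $J_{ij}s_is_j<0$. A cycle is *frustrated* if it has an odd number of negative couplings. Guenin [8] proved that if a finite signed graph has no odd-$K_5$ minor, then the inequalities

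$$0\le x\le1,\qquad x(C)\ge1\quad\text{for every frustrated cycle } C \tag{4.1}$$

define a polytope with integer vertices. The hypothesis holds for every planar graph. See [6] for background on such ideal covering problems.

**Theorem 11.** *Suppose no finite subgraph of the signed periodic graph has an odd-$K_5$ minor. Then the minimum energy per period is attained by a periodic configuration.*

**Proof.** Up to an additive constant, the energy per period is twice the weight per period of the unsatisfied edges, where edge $ij$ has weight $|J_{ij}|$. The unsatisfied edges of any configuration meet every frustrated cycle.

The system (4.1) may have infinitely many constraints per period, but they are of the form (2.3). By Guenin's theorem it is integral. Theorem 6 therefore gives an edge set $X$ that meets every frustrated cycle, has minimum weight per period, and is invariant under some lattice $G=N\mathbb Z^d$. It suffices to construct a periodic configuration that satisfies every edge outside $X$.

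After $X$ is deleted, each connected component $C$ has no frustrated cycle. It therefore has exactly two configurations satisfying all its edges. The stabilizer $G_C$ of the component permutes these two configurations. Let $G_C'$ be the subgroup, of index at most two, that fixes them.

If $k$ is a multiple of the order of the torsion subgroup of $G/G_C'$, then $kG\cap G_C\subseteq G_C'$. There are only finitely many components up to translation by $G$, so one value of $k$ works for all of them. Choose a satisfying configuration on one component from each $kG$-orbit, and extend it by translation. The inclusion just noted makes this extension well defined. The result is the required periodic configuration. □
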